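# A Single-Letter Formula for the Leading-Order Capacity Loss of Slow MIMO Gauss-Markov Rayleigh Fading Channels Without Channel State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the receiver knows the gains, the capacity $C_0$ of a multiple-input multiple-output (MIMO) Gauss-Markov Rayleigh fading channel does not depend on the memory factor $\alpha$. We determine, to leading order, what is lost when neither terminal knows them. At fixed signal-to-noise ratio (SNR), with an average power constraint and no feedback, the capacity is $C_0-\kappa\sqrt{1-\alpha}+o(\sqrt{1-\alpha})$ as $\alpha\to1$. The constant $\kappa>0$ is a frequency integral of the value of a single-letter convex program. We assume that the spatial covariance is nonsingular and that the coherent power allocation satisfies strict complementarity. This holds for spatially white fading and, at every SNR, for almost every covariance. Under the same assumptions we find the best constant for i.i.d. inputs and show that it is strictly larger than $\kappa$. Both results extend to a class of Doppler spectra that contains the repeated-pole Gauss-Markov models of every order.

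## I. Introduction

A wireless receiver has to learn the channel from the signal that carries the data, and the channel changes while it is being learned. A standard model for this change is the Gauss-Markov process, in which consecutive gain matrices have correlation $\sqrt\alpha$. In applications, $\alpha$ is close to one.

Ezzine, Wiese, Deppe and Boche [1] proved that, with channel state information at the receiver (CSIR), the capacity for every $\alpha<1$ is
$$C_0=\max_{Q\succeq0,\ \operatorname{tr}Q\le P}\ \mathbb E\ln\det(I+GQG^H).\tag{1}$$
This is Telatar's formula for independent gains [2]. They stress that the single-letter expression depends on CSIR. This leaves open how much of $C_0$ survives without CSIR, and how $\alpha$ then enters.

Without CSIR, sharp results are known at high SNR [3] and, under a peak constraint, at low SNR [4]. Etkin and Tse [5] identified the regimes in which slow Gauss-Markov fading retains its spatial degrees of freedom. Bergel and Benedetto [6] gave bounds that approach the coherent capacity for long coherence times. For one antenna at fixed SNR, the lower bound of Deng and Haimovich [7] limits the loss to $(1+o(1))\sqrt{P(1-\alpha)}$. Further bounds for i.i.d. inputs appear in [8], [9]. We know of no matching bounds on the loss at fixed SNR, even for one antenna.

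We determine the leading term of this loss, for nonsingular spatial covariance and under a generic nondegeneracy condition. The converse covers all codes that satisfy the average power constraint. The theorem also covers higher-order Gauss-Markov models with a repeated pole. Higher-order models were proposed for study in [1].

The mechanism is as follows. Over about $(1-\alpha)^{-1/2}$ channel uses, three effects move the sample covariance of the output by comparable amounts: the drift of the gain, the noise, and the fluctuation of the sample covariance of the input. The sender controls the third. This creates a second, linear Gaussian channel on Hermitian matrices, which has to be optimized frequency by frequency. An i.i.d. input cannot adapt to frequency and is strictly suboptimal.

The closest method is that of Khan [10]. For a fixed, known channel with a sensing cost, that work obtains a second-order term from a convex program over the fluctuations of the input sample covariance. Its Gaussian divergence is the one that appears in our objective (7) at $s=0$. Here the gain is unknown and moving, the fluctuations are resolved in frequency, and the optimal input covariance may be singular. We also use the chain-rule decomposition found in [9], and the principle that good codes induce nearly optimal output laws [11].

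*Paper Outline:* Section II gives the model and the results. Section III derives the main theorem from a lemma about one block of channel uses, which is proved in Section IV. Section V concludes. Two lemmas on the single-letter quantities are in the Appendix.

*Notation:* Information is measured in nats, and $\mathrm j=\sqrt{-1}$. The real space of Hermitian $m\times m$ matrices is $\mathbb H_m$, with $\langle U,V\rangle=\operatorname{tr}UV$. Norms are Euclidean. Adjoints $(\cdot)^*$, traces and determinants of operators refer to this real structure. The pseudo-inverse of $Q$ is $Q^+$. We write $\Rightarrow$ for convergence in law and $o_P(1)$ for convergence to zero in probability. The $n\times n$ Toeplitz matrix with symbol $f$ is $\mathsf T_n[f]$. The letter $c$ denotes constants that may change from line to line.

## II. Channel Model, Definitions and Results

### A. Channel Model

The channel has $N_T$ transmit and $N_R$ receive antennas:
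$$Y_i=G_iX_i+\xi_i,\qquad i=1,\dots,n.$$
The $\xi_i$ are i.i.d. $\mathrm{CN}(0,I)$. The input, gain and noise sequences are independent. Both terminals know only the law of the gains.

Let $K\succ0$ be the spatial covariance and let $d=2N_RN_T$. Define the real-linear bijection $g:\mathbb R^d\to\mathbb C^{N_R\times N_T}$ by $\operatorname{vec}g(v',v'')=K^{1/2}(v'+\mathrm jv'')/\sqrt2$. We set $G_i=g(\theta_i)$. The coordinates of $(\theta_i)$ are independent, centered, stationary real Gaussian processes with unit variance and spectral density $f$ on $[-\pi,\pi]$. Thus $\operatorname{vec}G_i\sim\mathrm{CN}(0,K)$, and $G$ denotes a matrix with this law.

The *Gauss-Markov model of order $p$* has
$$f(\omega)=c_{p,\alpha}\,|1-\sqrt\alpha\,e^{\mathrm j\omega}|^{-2p},\tag{2}$$
where $c_{p,\alpha}$ normalizes the variance. For $p=1$ this is the model of [1].

**Definition 1.** For spectral densities $f_\eta$ indexed by $\eta\downarrow0$, put $F_\eta(\omega)=f_\eta(\eta\omega)\mathbf 1\{|\omega|\le\pi/\eta\}$. The family is *slow with profile $F$* if two conditions hold:

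1. For every $\delta>0$, $F$ is bounded and integrable on $\{|\omega|>\delta\}$, and $\int_{|\omega|>\delta}|F_\eta-F|\to0$.
2. $\lim_{\delta\to0}\limsup_{\eta\to0}\int_{|\omega|\le\delta}\ln(1+F_\eta)=0$.

By Fatou's lemma, $\ln(1+F)$ is then integrable.

### B. Properties of the Random Gain Sequence

**Lemma 1.** *As $\alpha\to1$, the family (2) is slow with profile $F(\omega)=\omega^{-2p}$ and*
$$\eta=c_{p,\alpha}^{1/(2p)}\sim\binom{2p-2}{p-1}^{-1/(2p)}(1-\alpha)^{1-1/(2p)}.$$

*Proof.* We have $|1-\sqrt\alpha e^{\mathrm j\omega}|^2=(1-\sqrt\alpha)^2+4\sqrt\alpha\sin^2(\omega/2)$. Substitute $\omega=(1-\sqrt\alpha)u$ in $\int f=2\pi$ and use $\int(1+u^2)^{-p}du=\pi4^{1-p}\binom{2p-2}{p-1}$. This gives the asymptotics of $\eta$. Since $1-\sqrt\alpha=o(\eta)$, we get $F_\eta\to F$ pointwise, and $F_\eta\le cF$. Dominated convergence gives both conditions. ∎

We use three classical facts.

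- **Szegő's theorem** [12]. If $f\ge0$ is integrable, then $\frac1n\ln\det(I+\mathsf T_n[f])\to\frac1{2\pi}\int_{-\pi}^\pi\ln(1+f)$.
- **The Kac–Murdock–Szegő (KMS) theorem** [13, Sec. 8.5]. Let $F_1\ge0$ be even, bounded and integrable, with inverse Fourier transform $r$. Let $s_k$ be the eigenvalues of the kernel $r(u-v)$ on $[0,\tau]$. For every Lipschitz $\chi$ with $\chi(0)=0$, we have $\frac1\tau\sum_k\chi(s_k)\to\frac1{2\pi}\int\chi(F_1)$ as $\tau\to\infty$.
- **Lower semicontinuity** [14]. Relative entropy is jointly lower semicontinuous under weak convergence. Hence mutual information is lower semicontinuous as well.

Fix a slow family and $\delta,\tau>0$, and put $L=\lceil\tau/\eta\rceil$. Split $\theta_i=\bar\theta_i+\tilde\theta_i$ into independent processes with spectral densities $\bar f=f_\eta\mathbf 1\{|\omega|\le\delta\eta\}$ and $\tilde f=f_\eta-\bar f$. Put $\bar G_i=g(\bar\theta_i)$ and
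$$r(u)=\frac1{2\pi}\int_{|\omega|>\delta}F(\omega)e^{\mathrm j\omega u}\,d\omega.$$
By Definition 1, uniformly in $i$ and $l$,
$$\mathbb E\,\tilde\theta_i\tilde\theta_l^T=\eta\,[r(\eta(i-l))+o(1)]\,I_d.\tag{3}$$

Let $(s_k,e_k)_{k\ge1}$ be the nonzero eigenvalues and the real, continuous, orthonormal eigenfunctions of the kernel $\tau r(\tau(u-v))$ on $[0,1]$. If the list is finite, extend it by continuous orthonormal functions with $s_k=0$. These $s_k$ are the eigenvalues in the KMS theorem, and $\sum_ks_k=\tau r(0)$. Define
$$e_{k,i}=L^{-1/2}e_k(i/L),\qquad\zeta_k=\sum_{i=1}^Le_{k,i}\tilde\theta_i.$$

**Lemma 2.** *As $\eta\to0$:*

*(a) $\bar G_1\Rightarrow G$, and $\max_{i\le L}(\|\bar G_i-\bar G_1\|+\|\tilde\theta_i\|)=o_P(1)$.*

*(b) The $\zeta_k$ converge jointly in law to independent vectors $\zeta_k^\infty\sim\mathrm N(0,s_kI_d)$.*

*(c) $\operatorname{tr}\chi(\mathsf T_L[\tilde f])\to\sum_k\chi(s_k)$ for every Lipschitz $\chi$ with $\chi(0)=0$.*

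*Proof.* (a) The $\tilde\theta_i$ are Gaussian with variance $O(1/L)$. This gives the claims on $\tilde\theta_i$ and $\bar G_1$. For every $\delta'\in(0,\delta)$,
$$\mathbb E\|\bar\theta_2-\bar\theta_1\|^2\le\frac d{2\pi}\int\omega^2\bar f\le d\,\delta'^2\eta^2+d\,\delta^2\eta^3\int_{|\omega|>\delta'}F_\eta.$$
The left side is therefore $o(\eta^2)$. Summing the norms of $L$ increments proves the remaining claim.

(b) By (3), the covariances converge as Riemann sums.

(c) By (3), the step kernel with values $L\,\mathsf T_L[\tilde f]_{il}$ converges uniformly to $\tau r(\tau(u-v))$. So the ordered eigenvalues converge, and so does the trace. As the eigenvalues are nonnegative, they converge in $\ell^1$. ∎

### C. Achievable Rate and Capacity

**Definition 2.** A rate $R$ is *achievable* if, for every $\epsilon>0$ and all large $n$, there is a code with at least $e^{n(R-\epsilon)}$ codewords, each of energy at most $nP$, and maximal error probability at most $\epsilon$. The decoder sees only $Y^n$. The capacity $C$ is the supremum of achievable rates.

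We write $C_{\rm iid}$ for the supremum of $\lim_n\frac1nI(X^n;Y^n)$ over all i.i.d. inputs with $\mathbb E\|X_1\|^2\le P$. The limit exists by superadditivity. The input law may depend on $\eta$.

**Lemma 3.** *Let $I_n$ be the supremum of $I(X^n;Y^n)$ subject to $\mathbb E\|X^n\|^2\le nP$. Then $C=\sup_nI_n/n=\lim_nI_n/n$.*

*Proof.* Fano's inequality gives $C\le\liminf I_n/n$. Conversely, fix an admissible law of $X^n$, with information density $\imath$. Draw codewords as sequences of i.i.d. blocks, and decode by thresholding the sum of $\imath$ over the blocks.

A Gaussian process with a spectral density is mixing. For the transmitted word, the average of $\imath$ therefore tends to $I(X^n;Y^n)$. For any other word, the exponential of the sum has conditional mean one given the output. By Markov's inequality and the union bound, the error vanishes at all rates below $I(X^n;Y^n)/n$. Appending a small fraction of zeros and expurgating enforces the energy and maximal-error requirements. ∎

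### D. Main Result

Let $\phi$ be the objective in (1). It is strictly concave because $G$ has a density. From now on, $Q$ is its maximizer. Let $\lambda$ be the largest eigenvalue of $\nabla\phi(Q)$, and put
$$\Lambda=\lambda I-\nabla\phi(Q)\succeq0.$$
Optimality gives $\operatorname{tr}Q=P$ and $\Lambda Q=0$.

**Definition 3.** The pair $(K,P)$ is *nondegenerate* if strict complementarity holds, that is, $Q+\Lambda\succ0$.

This holds whenever $Q\succ0$, in particular for $K=I$ and for $N_T=1$. For every $P$ it holds for almost every $K$, by Lemma 9 in the Appendix.

Put $S=S_G=I+GQG^H$ and $M=I-S^{-1}$. For $v\in\mathbb R^d$, $U\in\mathbb H_{N_T}$ and $H\in\mathbb H_{N_R}$, define
$$\begin{aligned}
\mathcal A_Gv&=S^{-1/2}\big(g(v)QG^H+GQg(v)^H\big)S^{-1/2},\\
\mathcal B_GU&=S^{-1/2}GUG^HS^{-1/2},\\
\mathcal N_GH&=H-MHM.
\end{aligned}\tag{4}$$
We usually drop the subscript. The maps $\mathcal A$ and $\mathcal B$ give the response of the whitened output covariance to a change in the gain and in the input covariance. The operator $\mathcal N\succ0$ will be a noise covariance. With $\tilde H=S^{-1/2}HS^{-1/2}$,
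$$\langle H,\mathcal NH\rangle=2\|\tilde HGQ^{1/2}\|^2+\|\tilde H\|^2.\tag{5}$$
The Hessian of $\phi$ at $Q$ is $-\mathcal H$, where $\mathcal H=\mathbb E\,\mathcal B^*\mathcal B\succ0$.

Define the symmetric matrix $J(U)$ and the operator $\mathcal E\succeq0$ by
$$v^TJ(U)v=2\operatorname{tr}\big(g(v)Ug(v)^H\big),\qquad\langle U,\mathcal EU\rangle=2\operatorname{tr}(\Lambda UQ^+U).\tag{6}$$
Then $J:=J(Q)$ is the Fisher information on the gain when the input is known. The operator $\mathcal E$ is the cost of steering power out of the range of $Q$. It vanishes if $Q\succ0$.

Let $\Pi$ be the projector onto $\ker Q$, and let $\mathcal U=\{U\in\mathbb H_{N_T}:\Pi U\Pi=0\}$. The map $R\mapsto RQ+QR^H$ has range $\mathcal U$, a preimage of $U$ being $\frac12(I+\Pi)UQ^+$. Let $\mathcal P$ be the cone of positive semidefinite operators on $\mathbb H_{N_T}$ with range in $\mathcal U$.

For $s\ge0$ and $\Phi\in\mathcal P$, put $\Sigma_\Phi=\mathcal N+\mathcal B\Phi\mathcal B^*$ and
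$$\beta(s,\Phi)=\tfrac12\mathbb E\big[\ln\det(\Sigma_\Phi+s\mathcal A\mathcal A^*)-\operatorname{tr}(\Sigma_\Phi-I)\big]-\tfrac12\operatorname{tr}\mathcal E\Phi.\tag{7}$$
This is concave in $\Phi$. For $X\sim\mathrm{CN}(0,Q)$, the covariance of $XX^H$ is $\Phi_0:U\mapsto QUQ$. It satisfies $\Sigma_{\Phi_0}=I$ and $\operatorname{tr}\mathcal E\Phi_0=0$. Finally, define
$$\begin{aligned}
\psi(s)&=\tfrac12\ln\det(I+sJ)-\max_{\Phi\in\mathcal P}\beta(s,\Phi),\\
\psi_0(s)&=\tfrac12\ln\det(I+sJ)-\beta(s,\Phi_0).
\end{aligned}$$

**Theorem 1.** *Fix $K\succ0$ and $P>0$ with $(K,P)$ nondegenerate. For every slow family with profile $F$, as $\eta\to0$,*
$$C=C_0-\frac\eta{2\pi}\int_{\mathbb R}\psi(F(\omega))\,d\omega+o(\eta),\tag{8}$$
$$C_{\rm iid}=C_0-\frac\eta{2\pi}\int_{\mathbb R}\psi_0(F(\omega))\,d\omega+o(\eta).\tag{9}$$
*Both integrals are finite, and $0<\psi(s)<\psi_0(s)$ for all $s>0$. The i.i.d. $\mathrm{CN}(0,Q)$ input attains (9).*

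Lemma 1 and the identity $\int_0^\infty\ln(1+a/\omega^2)\,d\omega=\pi\sqrt a$ give the following.

**Corollary 1.** *For the same $(K,P)$, the model (2) satisfies*
$$C=C_0-(\kappa_p+o(1))(1-\alpha)^{1-1/(2p)}\qquad(\alpha\to1),$$
$$\kappa_p=\binom{2p-2}{p-1}^{-1/(2p)}\frac1\pi\int_0^\infty\psi(\omega^{-2p})\,d\omega>0.$$
*For $p=1$, the corresponding constant for $C_{\rm iid}$ is*
$$\kappa_{\rm iid}=\tfrac12\operatorname{tr}J^{1/2}-\tfrac12\mathbb E\operatorname{tr}(\mathcal A\mathcal A^*)^{1/2}>\kappa_1.$$

**Remark 1.** Let $K=I$, and let $x_1,\dots,x_{N_R}$ be the eigenvalues of $\frac P{N_T}GG^H$. Then $J=\frac P{N_T}I$ and $\|\mathcal A^*H\|^2=2\|\tilde HGQ\|^2$. Hence
$$\kappa_{\rm iid}=\sqrt{\frac P{N_T}}\left[N_RN_T-\frac12\mathbb E\sum_{k,l}\sqrt{\frac{x_k+x_l}{(1+x_k)(1+x_l)}}\right].$$
If also $N_T=N_R=1$, then with $x=P|G|^2$ and $\Phi=(1-u)\Phi_0$,
$$\psi(s)=\ln(1+sP)-\frac12\max_{u\le1}\mathbb E\left[\ln\Big(1+\frac{2sPx-ux^2}{(1+x)^2}\Big)+\frac{ux^2}{(1+x)^2}\right].$$

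**Remark 2.** Informally, the maximizing $\Phi$ is the spectral density of the sequence $X_iX_i^H$ at frequencies where $f\approx s$. By Lemma 8 it is zero for large $s$. The optimal design thus removes the fluctuations of the input covariance wherever the fading would mask them.

### E. Auxiliary Result

Bold letters denote sequences over one block of length $L$, and $Q_i=\mathbb EX_iX_i^H$. Put
$$C_L=\sup\{I(\mathbf X;\mathbf Y|\bar{\mathbf G}):\mathbb E\|\mathbf X\|^2\le LP\}.$$
Let $C_L^{\rm iid}$ be the same supremum over i.i.d. inputs.

**Lemma 4.** *Under the assumptions of Theorem 1, for fixed $\delta,\tau$ and as $\eta\to0$,*
$$LC_0-C_L\to\sum_k\psi(s_k),\qquad LC_0-C_L^{\rm iid}\to\sum_k\psi_0(s_k).$$
*The first limit is approached arbitrarily closely by inputs with $\max_i\|Q_i-Q\|\to0$. The second is attained by the i.i.d. $\mathrm{CN}(0,Q)$ input.*

## III. Proof of Theorem 1

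Lemma 8 in the Appendix gives the inequalities for $\psi$ and $\psi_0$. It also shows that both functions are Lipschitz and at most $c\ln(1+s)$. Hence the integrals are finite and the KMS theorem applies.

We prove (8). The same argument proves (9), with $C_L^{\rm iid}$ and $\psi_0$ in place of $C_L$ and $\psi$.

### A. Direct Proof

Let $n$ be a multiple of $L$. Use independent copies of an input from Lemma 4 on the $n/L$ blocks. Then
$$I(X^n;Y^n)=I(X^n;Y^n|\bar G^n)-I(X^n;\bar G^n|Y^n)\ge\frac nLI(\mathbf X;\mathbf Y|\bar{\mathbf G})-I(\bar\theta^n;Y^n|X^n,\tilde\theta^n).$$
The last mutual information is that of a linear Gaussian model. It equals
$$\tfrac12\mathbb E\ln\det\big(I+(\mathsf T_n[\bar f]\otimes I_d)\operatorname{diag}_iJ(X_iX_i^H)\big).$$
For small $\eta$ we have $J(Q_i)\preceq c_1I$, with $c_1=1+\|J\|$. By Jensen's inequality, the term is at most $\frac d2\ln\det(I+c_1\mathsf T_n[\bar f])$. Szegő's theorem and Lemmas 3 and 4 yield
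$$\limsup_{\eta\to0}\frac{C_0-C}\eta\le\frac1\tau\sum_k\psi(s_k)+\frac{dc_1}{4\pi}\limsup_{\eta\to0}\int_{|\omega|\le\delta}\ln(1+F_\eta).$$
Let $\tau\to\infty$ and then $\delta\to0$. The right side tends to $\frac1{2\pi}\int\psi(F)$.

### B. Converse Proof

Let $n$ be a multiple of $L$ and let $\mathbb E\|X^n\|^2\le nP$. The subscript $[b]$ denotes the $b$-th block. For fixed $x^n$, put $\tilde Y_i=g(\tilde\theta_i)x_i+\xi_i$ and
$$\gamma(x^n)=\sum_bI(\tilde\theta_{[b]};\tilde Y_{[b]})-I(\tilde\theta^n;\tilde Y^n).$$
We have $h(Y^n|X^n=x^n,\bar G^n)=h(\xi^n)+I(\tilde\theta^n;\tilde Y^n)$, and likewise on each block. Subadditivity of $h(Y^n|\bar G^n)$ therefore gives
$$\begin{aligned}I(X^n;Y^n)\le I(X^n;Y^n|\bar G^n)&\le\sum_bI(X_{[b]};Y_{[b]}|\bar G_{[b]})+\mathbb E\gamma(X^n)\\&\le\frac nLC_L+\mathbb E\gamma(X^n).\end{aligned}\tag{10}$$
The last step uses concavity in the input law.

It remains to bound $\gamma$ without a peak constraint. Fix $\epsilon\in(0,\tau)$. Let $O_i$ be $\tilde\theta_i$ plus independent $\mathrm N(0,\epsilon^2I_d)$ noise. Then
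$$I(\tilde\theta^n;\tilde Y^n)\ge I(O^n;\tilde Y^n)\ge h(O^n)-\sum_bh(O_{[b]}|\tilde Y_{[b]}),$$
$$I(\tilde\theta_{[b]};\tilde Y_{[b]})=I(O_{[b]};\tilde Y_{[b]})+I(\tilde\theta_{[b]};\tilde Y_{[b]}|O_{[b]}).$$
It follows that
$$\gamma(x^n)\le\Big[\sum_bh(O_{[b]})-h(O^n)\Big]+\sum_bI(\tilde\theta_{[b]};\tilde Y_{[b]}|O_{[b]}).\tag{11}$$
The bracket equals
$$\frac d2\Big[\frac nL\ln\det(I+\epsilon^{-2}\mathsf T_L[\tilde f])-\ln\det(I+\epsilon^{-2}\mathsf T_n[\tilde f])\Big].$$

Let $\hat\theta_i$ be the average of $O_l$ over $\lceil\epsilon/\eta\rceil$ consecutive indices that include $i$ and lie in its block. By (3),
$$\mathbb E\|\tilde\theta_i-\hat\theta_i\|^2\le d\eta\,(\rho(\epsilon)+o(1)),\qquad\rho(\epsilon)=\epsilon+2\max_{|u|\le\epsilon}(r(0)-r(u)).$$
Use $\prod_i\mathrm{CN}(g(\hat\theta_i)x_i,I)$ as an auxiliary output law. The last sum in (11) is then at most
$$\sum_i\mathbb E\|g(\tilde\theta_i-\hat\theta_i)x_i\|^2\le c\,\eta\,(\rho(\epsilon)+o(1))\|x^n\|^2,$$
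where $c$ depends only on $K$.

Insert these bounds in (10). Let $n\to\infty$, using Lemma 3 and Szegő's theorem. Then let $\eta\to0$, using Lemmas 2(c) and 4. We obtain
$$\begin{aligned}\liminf_{\eta\to0}\frac{C_0-C}\eta\ge{}&\frac1\tau\sum_k\psi(s_k)-cP\rho(\epsilon)\\&-\frac d2\Big[\frac1\tau\sum_k\ln\Big(1+\frac{s_k}{\epsilon^2}\Big)-\frac1{2\pi}\int_{|\omega|>\delta}\ln\Big(1+\frac F{\epsilon^2}\Big)\Big].\end{aligned}$$
By the KMS theorem, the bracket vanishes as $\tau\to\infty$. Letting next $\epsilon\to0$ and finally $\delta\to0$ proves (8). ∎

## IV. Proof of Lemma 4

Throughout this section, $\delta$ and $\tau$ are fixed and $\eta\to0$, possibly along a subsequence. The chain rule gives
$$I(\mathbf X;\mathbf Y|\bar{\mathbf G})=I(\mathbf X;\mathbf Y|\mathbf G)-I(\tilde{\boldsymbol\theta};\mathbf Y|\mathbf X,\bar{\mathbf G})+I(\tilde{\boldsymbol\theta};\mathbf Y|\bar{\mathbf G}).\tag{12}$$
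Let $q_{\mathbf G}$ be the density of $\prod_i\mathrm{CN}(0,S_{G_i})$, and put $D_{\mathbf G}=\mathbb E\ln[p(\mathbf Y|\mathbf G)/q_{\mathbf G}(\mathbf Y)]\ge0$. Define $q_{\bar{\mathbf G}}$ and $D_{\bar{\mathbf G}}$ in the same way.

Evaluating the Gaussian densities shows that $I(\mathbf X;\mathbf Y|\mathbf G)+D_{\mathbf G}=LC_0+\sum_i\langle\nabla\phi(Q),Q_i-Q\rangle$. Equivalently,
$$LC_0-I(\mathbf X;\mathbf Y|\mathbf G)=D_{\mathbf G}+\sum_i\operatorname{tr}\Lambda Q_i+\lambda(LP-\mathbb E\|\mathbf X\|^2).\tag{13}$$

### A. Regular Inputs

Call a family of inputs with $\mathbb E\|\mathbf X\|^2\le LP$ *regular* if
$$\sup_{|a_i|\le L^{-1/2}}\ \mathbb E\Big\|\sum_{i=1}^La_i(X_iX_i^H-Q)\Big\|=O(1),$$
where the weights are real and deterministic. Regularity has three consequences.

- **(R1)** $\sum_i\|Q_i-Q\|=O(\sqrt L)$. To see this, choose the signs of the $a_i$ separately for each coordinate.
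- **(R2)** Let $(\mathcal L_i)$ be random linear maps, independent of $\mathbf X$, with $\sqrt L\max_i\|\mathcal L_i\|=o_P(1)$. Then $\sum_i\mathcal L_i(X_iX_i^H-Q)=o_P(1)$. To see this, condition on the maps and use Markov's inequality.
- **(R3)** $\max_i\|X_i\|^2/L=o_P(1)$. Indeed, if the block is cut into a fixed number $t$ of nearly equal parts, each has energy $L(P/t+o_P(1))$.

**Lemma 5.** *If $\mathbb E\|\mathbf X\|^2\le LP$ and $I(\mathbf X;\mathbf Y|\bar{\mathbf G})\ge LC_0-O(1)$, then $D_{\mathbf G}$ and $\sum_i\operatorname{tr}\Lambda Q_i$ are bounded, and the input is regular.*

*Proof.* Since $I(\mathbf X;\mathbf Y|\mathbf G)\ge I(\mathbf X;\mathbf Y|\bar{\mathbf G})$, the first claim follows from (13). For a measurable $\mathbb H_{N_R}$-valued function $H$ with $\|H\|\le1$, put
$$\Xi=\sum_ia_i\big\langle H(G_i),S_{G_i}^{-1/2}Y_iY_i^HS_{G_i}^{-1/2}-I\big\rangle.$$
Under $q_{\mathbf G}$ and given $\mathbf G$, this is a combination of independent centered unit exponential variables. The squares of the coefficients sum to at most one. For $L\ge4$, each coefficient has modulus at most $1/2$.

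As $-t-\ln(1-t)\le t^2$ for $|t|\le1/2$, we get $\mathbb E_qe^{|\Xi|}\le2e$. The Donsker–Varadhan inequality gives $\mathbb E|\Xi|\le D_{\mathbf G}+\ln(2e)$. By Jensen's inequality, the same bound holds for the mean modulus of
$$\mathbb E[\Xi|\mathbf X]=\Big\langle\mathbb E[\mathcal B_G^*H(G)],\sum_ia_i(X_iX_i^H-Q)\Big\rangle.$$
The matrices $\mathbb E[\mathcal B_G^*H(G)]$ span $\mathbb H_{N_T}$. Indeed, a matrix $U$ orthogonal to all of them has $\mathcal B_GU=0$ almost surely, so $U=0$. Finitely many choices of $H$ therefore prove regularity. ∎

Write $\bar S_i=S_{\bar G_i}$ and define
$$U_k=\sum_ie_{k,i}(X_iX_i^H-Q),\qquad W_k=\sum_ie_{k,i}\big(\bar S_i^{-1/2}Y_iY_i^H\bar S_i^{-1/2}-I\big).$$
Fix $m$. Symbols such as $U,W,\zeta$ without an index now denote the first $m$ components, on which operators act componentwise.

**Lemma 6.** *Let the input be regular. Let $V$ be a random vector such that $(\mathbf X,V)$ is independent of the gains and the noise. If $(U,V)\Rightarrow(U^\infty,V^\infty)$, then*
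$$(\bar G_1,\zeta,U,V,W)\Rightarrow(G,\zeta^\infty,U^\infty,V^\infty,W^\infty),$$
$$W_k^\infty=\mathcal B_GU_k^\infty+\mathcal A_G\zeta_k^\infty+\mathcal N_G^{1/2}\nu_k.\tag{14}$$
*Here the $\nu_k$ are standard normal in $\mathbb H_{N_R}$, and $G,\zeta^\infty,(U^\infty,V^\infty),\nu_1,\dots,\nu_m$ are independent.*

*Proof.* Decompose
$$\begin{aligned}Y_iY_i^H-\bar S_i={}&G_i(X_iX_i^H-Q)G_i^H+(S_{G_i}-\bar S_i)\\&+\big(G_iX_i\xi_i^H+\xi_iX_i^HG_i^H+\xi_i\xi_i^H-I\big).\end{aligned}$$
By Lemma 2(a) and (R2), the first term contributes $\mathcal B_{\bar G_1}U_k+o_P(1)$ to $W_k$.

After whitening, the second term is $\mathcal A_{\bar G_i}\tilde\theta_i+O(\|\tilde\theta_i\|^2)$. Since $\mathbb E\sum_i|e_{k,i}|\|\tilde\theta_i\|=O(1)$, it contributes $\mathcal A_{\bar G_1}\zeta_k+o_P(1)$.

Given everything but the noise, the third terms are independent and centered. After whitening, the inner product of the $i$-th term with $H$ has variance $2\|\tilde H_iG_iX_i\|^2+\|\tilde H_i\|^2$, where $\tilde H_i=\bar S_i^{-1/2}H\bar S_i^{-1/2}$. By (R2), Lemma 2(a) and (5), the contributions to $W_k$ and $W_l$ have conditional cross-covariance $\mathbf 1\{k=l\}\mathcal N_{\bar G_1}+o_P(1)$.

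The sum of the conditional fourth moments is at most $cL^{-2}\sum_i(1+\|G_i\|^4\|X_i\|^4)$. This is $o_P(1)$ by (R3) and the power constraint. Lyapunov's theorem, applied conditionally, and Lemma 2 finish the proof. ∎

**Lemma 7.** *For regular inputs,*
$$I(\tilde{\boldsymbol\theta};\mathbf Y|\mathbf X,\bar{\mathbf G})\to\ell:=\tfrac12\sum_k\ln\det(I+s_kJ).$$

*Proof.* With $\mathsf T=\mathsf T_L[\tilde f]\otimes I_d$, the information equals $\frac12\mathbb E\ln\det(I+\mathsf T\operatorname{diag}_iJ(X_iX_i^H))$. Bound this concave function by its tangent at $\operatorname{diag}_iJ$. The gradient lies between $0$ and $\mathsf T$, so its diagonal blocks are $O(1/L)$. By (R1), the linear term has mean $O(L^{-1/2})$. By Lemma 2(c), the constant term tends to $\ell$.

For the lower bound, define $Z_k\in\mathbb R^d$ by
$$v^TZ_k=2\operatorname{Re}\sum_ie_{k,i}(g(v)X_i)^H(Y_i-\bar G_iX_i).$$
Then $Z_k$ equals $\sum_ie_{k,i}J(X_iX_i^H)\tilde\theta_i$ plus conditionally Gaussian noise. By (R2), the sum is $J\zeta_k+o_P(1)$, and the noise cross-covariances are $\mathbf 1\{k=l\}J+o_P(1)$. Data processing and lower semicontinuity give
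$$\liminf I(\tilde{\boldsymbol\theta};\mathbf Y|\mathbf X,\bar{\mathbf G})\ge\liminf I(\zeta;Z)\ge\tfrac12\sum_{k\le m}\ln\det(I+s_kJ).$$
Let $m\to\infty$. ∎

### B. Lower Bounds for $C_L^{\rm iid}$ and $C_L$

The i.i.d. $\mathrm{CN}(0,Q)$ input is regular and makes (13) zero. Its $U_k^\infty$ are i.i.d. $\mathrm N(0,\Phi_0)$. Lemma 6 and lower semicontinuity give
$$\liminf I(\tilde{\boldsymbol\theta};\mathbf Y|\bar{\mathbf G})\ge I(\zeta^\infty;W^\infty,G)=\sum_{k\le m}\beta(s_k,\Phi_0).$$
By (12) and Lemma 7, this input loses at most $\sum_k\psi_0(s_k)+o(1)$. The bound for $C_L$ takes four steps.

#### 1) Construction of the input

Fix $\Phi_1,\dots,\Phi_m\in\mathcal P$, positive definite on $\mathcal U$. Under an auxiliary law $\mathbb P^\circ$, let the $X_i'$ be i.i.d. $\mathrm{CN}(0,Q)$. Independently, let $R_1,\dots,R_m$ be $N_T\times N_T$ matrices with i.i.d. $\mathrm{CN}(0,\sigma^2)$ entries. Put
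$$U_k'=\sum_ie_{k,i}(X_i'X_i'^H-Q),\qquad V_k=R_kQ+QR_k^H,\qquad R(i)=\sum_{k\le m}e_{k,i}R_k.$$
The $U_k'+V_k$ converge in law to i.i.d. centered Gaussian elements of $\mathcal U$. Fix $\sigma$ so large that their covariance exceeds every $\Phi_k$ on $\mathcal U$.

Let $w$ be the density of $\prod_k\mathrm N(0,\Phi_k)$ with respect to this limit law. It is positive, even, bounded and Lipschitz. Define the input by
$$d\mathbb P=\frac{w(U'+V)}{\mathbb E^\circ w(U'+V)}\,d\mathbb P^\circ,\qquad X_i=\mu\,(I+R(i))X_i',$$
where $\mu>0$ is chosen so that $\mathbb E\|\mathbf X\|^2=LP$. The normalizer $\mathbb E^\circ w$ tends to one. Hence the density is bounded, and moment bounds transfer from $\mathbb P^\circ$ to $\mathbb P$.

Uniformly over $|a_i|\le L^{-1/2}$, expanding the product gives
$$\sum_ia_i(\mu^{-2}X_iX_i^H-Q)=\sum_ia_i(X_i'X_i'^H-Q)+\sum_k\Big(\sum_ia_ie_{k,i}\Big)V_k+O(L^{-1/2})\tag{15}$$
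in $L^2(\mathbb P^\circ)$. Take $a_i=L^{-1/2}$. Under $\mathbb P^\circ$, the right side is bounded in $L^2$ and converges jointly with $U'+V$ to a centered Gaussian vector. Since $w$ is even, its $\mathbb P$-mean tends to zero. Taking traces gives $\mu^2=1+o(L^{-1/2})$.

Now (15) shows that the input is regular and that $U=U'+V+o_P(1)$. So under $\mathbb P$, the $U_k^\infty$ are independent $\mathrm N(0,\Phi_k)$.

Deleting the $i$-th summand of $U'$ changes $w$ by at most $cL^{-1/2}(1+\|X_i'\|^2)$. Hence $\max_i\|Q_i-Q\|\to0$. Finally, $\Lambda X_i'=0$ and $\Lambda(U_k'+V_k)=\Lambda R_kQ$, so
$$\sum_i\operatorname{tr}\Lambda Q_i=\sum_{k\le m}\mathbb E\operatorname{tr}(\Lambda R_kQR_k^H)+o(1)\to\tfrac12\sum_{k\le m}\operatorname{tr}\mathcal E\Phi_k.\tag{16}$$

#### 2) Decomposition of the information

Let $\Omega=(\bar{\mathbf G},\tilde{\boldsymbol\theta},R)$. Put $G_i'=\mu G_i(I+R(i))$, so that $Y_i=G_i'X_i'+\xi_i$. Under $\mathbb P^\circ$, the density of $\mathbf Y$ given $\Omega$ is $q_{\mathbf G'}$. Set
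$$a_L=\mathbb E\ln\frac{p(\mathbf Y|\Omega)}{q_{\mathbf G'}(\mathbf Y)},\qquad b_L=\mathbb E\ln\frac{p(\mathbf Y|\mathbf X',\Omega)}{q_{\mathbf G'}(\mathbf Y)}.$$
Then $I(\mathbf X';\mathbf Y|\Omega)=b_L-a_L$, and the chain rule gives
$$I(\mathbf X;\mathbf Y|\bar{\mathbf G})=b_L-a_L+I(\tilde{\boldsymbol\theta},R;\mathbf Y|\bar{\mathbf G})-I(\tilde{\boldsymbol\theta};\mathbf Y|\mathbf X,\bar{\mathbf G}).\tag{17}$$
The last mutual information tends to $\ell$. By Lemma 6 and lower semicontinuity,
$$\liminf I(\tilde{\boldsymbol\theta},R;\mathbf Y|\bar{\mathbf G})\ge I(\zeta^\infty,V^\infty;W^\infty,G)=h(W^\infty|G)-h(\hat W^\infty|G,V^\infty),\tag{18}$$
where $U'^\infty=U^\infty-V^\infty$ and $\hat W^\infty=\mathcal BU'^\infty+\mathcal N^{1/2}\nu$.

#### 3) The limits of $b_L$ and $a_L$

Put $\Delta_i=\mu^2(I+R(i))Q(I+R(i))^H-Q$ and $\Upsilon_i=X_iX_i^H-Q-\Delta_i$. Averaging over the noise and the gains gives
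$$b_L=\sum_i\mathbb E\big[\phi(Q+\Delta_i)+\langle\nabla\phi(Q+\Delta_i),\Upsilon_i\rangle\big].$$
The third derivatives of $\phi$ are bounded on the positive semidefinite cone. The bracket therefore equals
$$C_0+\langle\nabla\phi(Q),X_iX_i^H-Q\rangle-\tfrac12\langle\Delta_i,\mathcal H\Delta_i\rangle-\langle\mathcal H\Delta_i+O(\|\Delta_i\|^2),\Upsilon_i\rangle+O(\|\Delta_i\|^3),$$
where the $O$-terms depend only on $R$.

We have $\Delta_i=\sum_ke_{k,i}V_k+o(L^{-1/2})(1+\|R\|^2)$. Under $\mathbb P^\circ$ and given $R$, the $\Upsilon_i$ are independent and centered. So errors of size $o(L^{-1/2})$ in their coefficients contribute $o(1)$ in $L^2$. With (16), this gives
$$\begin{aligned}b_L-LC_0&\to-\tfrac12\sum_{k\le m}\operatorname{tr}\mathcal E\Phi_k-\mathbb E\big[\tfrac12\|\mathcal BV^\infty\|^2+\langle\mathcal BV^\infty,\mathcal BU'^\infty\rangle\big]\\&=-\tfrac12\sum_{k\le m}\big(\operatorname{tr}\mathcal E\Phi_k+\mathbb E\operatorname{tr}\Sigma_{\Phi_k}\big)+\tfrac12\mathbb E\|\hat W^\infty\|^2.\end{aligned}\tag{19}$$

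For $a_L$, let $\chi(t)=t\ln t$. Bayes' formula gives
$$a_L=\frac{\mathbb E^\circ\chi(\mathbb E^\circ[w|\mathbf Y,\Omega])-\mathbb E^\circ\chi(\mathbb E^\circ[w|R])}{\mathbb E^\circ w}.\tag{20}$$
Under $\mathbb P^\circ$, the vectors $\hat Y_i=S_{G_i'}^{-1/2}Y_i$ are i.i.d. $\mathrm{CN}(0,I)$ and independent of $\Omega$. So the $\hat W_k=\sum_ie_{k,i}(\hat Y_i\hat Y_i^H-I)$ are asymptotically i.i.d. standard normal. Given $(\mathbf Y,\Omega)$, the $X_i'$ are independent Gaussian vectors with
$$\mathbb E^\circ[X_i'X_i'^H-Q\,|\,\mathbf Y,\Omega]=\Phi_0\mathcal B_{G_i'}^*(\hat Y_i\hat Y_i^H-I).$$
The conditional moments of $X_i'X_i'^H$ are polynomials in $\hat Y_i$ and its conjugate, with coefficients continuous in $G_i'$. By the law of total variance, the conditional covariance has mean $\Phi_0-\Phi_0\mathcal B_{G_i'}^*\mathcal B_{G_i'}\Phi_0$ over $\hat Y_i$. Also $\max_i\|G_i'-\bar G_1\|=o_P(1)$.

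Apply the law of large numbers and, conditionally, Lyapunov's theorem. The conditional law of $U'$ is then within $o_P(1)$, in the bounded-Lipschitz metric, of
$$\prod_{k\le m}\mathrm N\big(\Phi_0\mathcal B^*\hat W_k,\ \Phi_0-\Phi_0\mathcal B^*\mathcal B\Phi_0\big),\qquad\mathcal B=\mathcal B_{\bar G_1}.$$
Because $\Sigma_{\Phi_0}=I$, this is exactly the conditional law of $U'^\infty$ given $(G,V^\infty,\hat W^\infty)$ in the limit model without the weight $w$.

Both conditional expectations in (20) are bounded, and they thus converge in law to their counterparts in that model. In that model, $\hat W^\infty$ is standard normal given $(G,V^\infty)$. Bayes' formula now identifies the limit of $a_L$ as the conditional divergence of the weighted law of $\hat W^\infty$ from the standard normal law:
$$a_L\to-h(\hat W^\infty|G,V^\infty)+\tfrac12\mathbb E\|\hat W^\infty\|^2+\tfrac12mN_R^2\ln2\pi.\tag{21}$$

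#### 4) Combining the terms

Given $G$, the $W_k^\infty$ are independent Gaussians with covariances $\Sigma_{\Phi_k}+s_k\mathcal A\mathcal A^*$. Insert (18), (19) and (21) in (17). The terms in $\hat W^\infty$ cancel, and
$$\liminf\big[I(\mathbf X;\mathbf Y|\bar{\mathbf G})-LC_0\big]\ge\sum_{k\le m}\beta(s_k,\Phi_k)-\ell.$$
Let the $\Phi_k$ approach maximizers and let $m\to\infty$. This proves $\limsup(LC_0-C_L)\le\sum_k\psi(s_k)$.

### C. Upper Bounds for $C_L$ and $C_L^{\rm iid}$

Take inputs within $o(1)$ of the supremum in question. By Section IV-B their loss is bounded, so Lemma 5 applies. Pass to a subsequence along which the loss tends to its limit inferior. By tightness and a diagonal argument, we may also assume that $U\Rightarrow U^\infty$ for every $m$.

We have $D_{\mathbf G}-I(\tilde{\boldsymbol\theta};\mathbf Y|\bar{\mathbf G})=D_{\bar{\mathbf G}}-\mathbb E\ln(q_{\mathbf G}/q_{\bar{\mathbf G}})$. So (12) and (13) give
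$$LC_0-I(\mathbf X;\mathbf Y|\bar{\mathbf G})\ge I(\tilde{\boldsymbol\theta};\mathbf Y|\mathbf X,\bar{\mathbf G})-\mathbb E\ln\frac{q_{\mathbf G}}{q_{\bar{\mathbf G}}}+D_{\bar{\mathbf G}}+\sum_i\operatorname{tr}\Lambda Q_i.\tag{22}$$
The first term on the right tends to $\ell$. We treat the others in turn.

#### 1) The Gaussian likelihood ratio

The $i$-th letter contributes
$$\mathbb E\,D\big(\mathrm{CN}(0,S_{G_i})\,\|\,\mathrm{CN}(0,\bar S_i)\big)+\big\langle\mathbb E[G_i^H(\bar S_i^{-1}-S_{G_i}^{-1})G_i],\,Q_i-Q\big\rangle.$$
Expand in $\tilde\theta_i$. All derivatives grow at most polynomially, because $S\succeq I$. The first term is $\frac12\mathbb E\|\mathcal A_{\bar G_i}\tilde\theta_i\|^2+O(L^{-3/2})$. The expectation in the second term is $O(1/L)$, since its part linear in $\tilde\theta_i$ has mean zero. By (3) and (R1),
$$\mathbb E\ln\frac{q_{\mathbf G}}{q_{\bar{\mathbf G}}}\to\tfrac12\,\mathbb E[\operatorname{tr}\mathcal A\mathcal A^*]\sum_ks_k.\tag{23}$$
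In particular, $D_{\bar{\mathbf G}}$ is bounded.

#### 2) The output divergence

Under $q_{\bar{\mathbf G}}$, the statistic $W$ is independent of $\bar{\mathbf G}$ and asymptotically standard normal. Data processing, Lemma 6 and lower semicontinuity give
$$\liminf D_{\bar{\mathbf G}}\ge D\big(P_{G,W^\infty}\,\|\,P_G\times\mathrm N(0,I)\big).$$
The right side is finite, so $\mathbb E\|W^\infty\|^2<\infty$ by the Donsker–Varadhan inequality. By (14) and $\mathcal H\succ0$, each $U_k^\infty$ has a finite covariance, which we call $\Phi_k$.

Given $G$, the covariance of $W_k^\infty$ is $\Sigma_{\Phi_k}+s_k\mathcal A\mathcal A^*$. Subadditivity of entropy and the Gaussian maximum-entropy bound give
$$\liminf D_{\bar{\mathbf G}}\ge\tfrac12\sum_{k\le m}\mathbb E\big[\operatorname{tr}(\Sigma_{\Phi_k}+s_k\mathcal A\mathcal A^*-I)-\ln\det(\Sigma_{\Phi_k}+s_k\mathcal A\mathcal A^*)\big].\tag{24}$$

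#### 3) The power outside the range of $Q$

Nondegeneracy gives $\Pi\preceq c\Lambda$. Hence
$$\mathbb E\|\Pi U_k\Pi\|\le cL^{-1/2}\sum_i\operatorname{tr}\Lambda Q_i\to0,$$
and so $\Phi_k\in\mathcal P$. This is the only use of nondegeneracy.

By (R2), $\sum_ie_{k,i}e_{l,i}X_iX_i^H=\mathbf 1\{k=l\}Q+o_P(1)$. Expanding the square and using $Q\Lambda=0$, we find
$$0\le\sum_i\Big\|\Lambda^{1/2}\Big(X_i-\sum_{k\le m}e_{k,i}U_kQ^+X_i\Big)\Big\|^2=\sum_iX_i^H\Lambda X_i-\tfrac12\sum_{k\le m}\langle U_k,\mathcal EU_k\rangle+o_P(1).$$
Fatou's lemma yields
$$\liminf\sum_i\operatorname{tr}\Lambda Q_i\ge\tfrac12\sum_{k\le m}\operatorname{tr}\mathcal E\Phi_k.\tag{25}$$

#### 4) Combining the terms

By (22)–(25), for every $m$,
$$\liminf\big[LC_0-I(\mathbf X;\mathbf Y|\bar{\mathbf G})\big]\ge\ell-\sum_{k\le m}\beta(s_k,\Phi_k)-c\sum_{k>m}s_k.\tag{26}$$
Bound each $\beta(s_k,\Phi_k)$ by its maximum and let $m\to\infty$. This proves the first limit in Lemma 4.

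Now let the input be i.i.d. Pass to a further subsequence along which $L^{-1/2}\sum_i(X_iX_i^H-Q)$ converges in law. The limit is infinitely divisible, with some characteristic exponent $\Psi$. If $\varphi_L$ is the characteristic function of one summand, then $L(\varphi_L-1)\to\Psi$ locally uniformly [15, Ch. 15]. Hence
$$\mathbb E\,e^{\mathrm j\langle H,U_k^\infty\rangle}=\exp\int_0^1\Psi(e_k(u)H)\,du.$$
Since $U_1^\infty$ has a finite second moment, so does the Lévy measure of $\Psi$. Differentiating twice and using $\int e_k^2=1$ shows that $\Phi_k=\Phi$ does not depend on $k$.

By Lemma 8, $\beta(s_k,\Phi)\le\beta(0,\Phi)+cs_k$ and $\beta(0,\Phi)\le0$. The left side of (26) is finite and $m$ is arbitrary, so $\beta(0,\Phi)=0$. This forces $\Sigma_\Phi=I$ almost surely and $\operatorname{tr}\mathcal E\Phi=0$. Thus $\beta(s,\Phi)=\beta(s,\Phi_0)$ for all $s$, and (26) proves the second limit. ∎

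## V. Conclusion

The memory factor does not affect the capacity with CSIR, but it sets the cost of doing without CSIR. At fixed SNR and for nondegenerate $(K,P)$, that cost is $(\kappa_1+o(1))\sqrt{1-\alpha}$ for the first-order model. For the repeated-pole model of order $p$, the exponent is $1-1/(2p)$. The constants have single-letter form, and no i.i.d. input attains them.

The expansion is not claimed to be uniform in the SNR. Its direct part holds for every $K\succ0$, but we have not determined the constant for degenerate pairs. A band-limited Doppler spectrum that shrinks by scaling has no nonzero profile, so the theorem gives no constant in that case. It would also be of interest to find practical codes with the spectral shaping of Remark 2.

## Appendix

### A. Auxiliary Lemmas

**Lemma 8.** *We have $\beta(0,\Phi)\le0$ and $0\le\partial_s\beta(s,\Phi)\le\frac12\operatorname{tr}J$, and the maximum over $\Phi$ is attained. The functions $\psi,\psi_0$ are Lipschitz and vanish at $0$. For $s>0$,*
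$$0<\psi(s)<\psi_0(s)\le\tfrac12\ln\det(I+sJ).$$
*For all large $s$, the unique maximizer is $\Phi=0$.*

*Proof.* The first claim follows from $\ln t\le t-1$. By the Cauchy–Schwarz inequality and (5),
$$\langle H,\mathcal Av\rangle^2\le4\|g(v)Q^{1/2}\|^2\|\tilde HGQ^{1/2}\|^2\le(v^TJv)\,\langle H,\mathcal NH\rangle.$$
Hence $\mathcal A^*\mathcal N^{-1}\mathcal A\preceq J$. Since $\Sigma_\Phi\succeq\mathcal N$, this bounds $\partial_s\beta$ and gives the Lipschitz property. Also $\beta(0,\Phi_0)=0$, so $\psi(0)=\psi_0(0)=0$, and the upper bound on $\psi_0$ follows.

As $\mathcal N\succeq\|S\|^{-1}I$, the function $\beta$ is finite and continuous. Moreover, $\beta(0,\Phi)\le c-\frac14\operatorname{tr}\mathcal H\Phi$, so the maximum is attained.

For every $\Phi$ we have $\beta(s,\Phi)\le\frac12\mathbb E\ln\det(I+s\mathcal A^*\mathcal N^{-1}\mathcal A)$. The vector $v$ with $g(v)=\mathrm jG$ has $\mathcal Av=0$ and, almost surely, $v^TJv>0$. So $\mathcal A^*\mathcal N^{-1}\mathcal A\ne J$, and $\psi(s)>0$.

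The derivative of $\beta(s,(1-u)\Phi_0)$ at $u=0$ is
$$\tfrac12\mathbb E\operatorname{tr}\big[\big(I-(I+s\mathcal A\mathcal A^*)^{-1}\big)\mathcal B\Phi_0\mathcal B^*\big].$$
Both factors are positive semidefinite, so the trace vanishes only if $\mathcal B\Phi_0\mathcal B^*\mathcal A=0$. But $g(v)=G$ gives $\mathcal Av=2M$, and $\mathcal B\Phi_0\mathcal B^*M=M^3\ne0$ almost surely. Hence $\psi(s)<\psi_0(s)$.

Finally, for $U=RQ+QR^H\in\mathcal U$ we have $\mathcal BU=\mathcal Av$ with $g(v)=GR$. With $R=\frac12(I+\Pi)UQ^+$, this gives
$$\mathbb E\langle\mathcal BU,(\mathcal N+s\mathcal A\mathcal A^*)^{-1}\mathcal BU\rangle\le\mathbb E\|v\|^2/s\le c\|U\|^2/s.$$
On $\mathcal U$, the gradient of $\beta(s,\cdot)$ at $0$ is therefore at most $\frac12(cs^{-1}I-\mathcal H)$. This is negative definite for large $s$, and concavity gives the last claim. ∎

**Lemma 9.** *For every $P>0$, the pair $(K,P)$ is nondegenerate for Lebesgue-almost every $K\succ0$.*

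*Proof.* Fix $K$, with objective $\phi$. For invertible $T\in\mathbb C^{N_T\times N_T}$, let $K_T$ be the covariance of $\operatorname{vec}(GT)$. Let $Q_T,\Lambda_T,\lambda_T$ belong to $(K_T,P)$, and put
$$H=TQ_TT^H-T^{-H}\Lambda_TT^{-1}.$$
The two terms are positive semidefinite and have product zero. They are therefore the positive and negative parts $H_+$ and $H_-$. The pair $(K_T,P)$ is degenerate exactly when $H$ is singular.

The optimality conditions read
$$\lambda_T(TT^H)^{-1}=\nabla\phi(H_+)+H_-,\qquad\lambda_TP=\langle\nabla\phi(H_+),H_+\rangle.$$
So $(TT^H)^{-1}$ is the image of $H$ under a fixed map that is locally Lipschitz on $\{H:H_+\ne0\}$. The singular matrices form a null set in $\mathbb H_{N_T}$, and such a map preserves null sets. Since $T\mapsto(TT^H)^{-1}$ is a submersion, $(K_T,P)$ is nondegenerate for almost every $T$.

The degenerate covariances form a Borel set, because $Q$ and $\Lambda$ are continuous in $K$. By Fubini's theorem, there is a $T$ such that $(K_T,P)$ is nondegenerate for almost every $K$. The map $K\mapsto K_T$ is a linear bijection of the positive definite cone, which proves the claim. ∎
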